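# On the Inefficiency of Information Gain for Crowdsourced Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Information gain maximisation and uncertainty sampling are two standard policies for assigning crowd workers to tasks. They are known to coincide when each worker is equally accurate on both classes. When accuracy depends on the class, only information gain takes the worker's skills into account, so one would expect it to be the better policy. We prove the opposite. For binary tasks and any known crowd with bounded likelihood ratios, its error exponent never exceeds that of uncertainty sampling, and for generic crowds it is strictly smaller. Exchanging the two arguments of the Kullback-Leibler divergence in its definition reverses both statements. With three classes, information gain can be worse than non-adaptive uniform allocation by an arbitrarily large factor in the exponent.

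## 1 Introduction

Crowdsourcing systems compensate for unreliable workers by buying several labels for each task. With $R$ labels per task on average, the error rate typically decays as $\exp(-cR)$. The exponent $c$ determines the cost of high accuracy, and it depends on the policy that assigns workers to tasks.

Manino et al. [2018] analyse three such policies: uniform allocation, uncertainty sampling [Lewis and Gale, 1994] and information gain maximisation [Simpson and Roberts, 2014]. Their Theorem 4 shows that the last two make the same choices when each worker has a single known accuracy. However, workers are often better on one class than on another [Dawid and Skene, 1979]. Information gain can then send different workers to different tasks, whereas uncertainty sampling still ignores who has arrived. How much does information gain profit from this ability?

Existing theory does not answer this question. Massoulié and Xu [2016] show how to exploit heterogeneous workers optimally, but through a purpose-built three-stage policy. For a single unknown, greedy information gain is asymptotically optimal in smooth estimation problems [Kujala, 2016], and has approximation guarantees that depend on the noise [Chen et al., 2015]. In discrete problems, the best rate is governed by the divergence from the true hypothesis to its alternatives [Chernoff, 1959; Tatsuoka and Ferguson, 2003]. Mutual information does not track this divergence near certainty, and alternatives have been designed that do [Naghshvar and Javidi, 2012]. We do not claim this mismatch as new. It suggests that information gain falls short of the best skill-aware policy, but it does not say how information gain compares with policies that ignore skills.

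In this paper we make that comparison. First, we prove that on binary tasks information gain never has a larger exponent than uncertainty sampling. Second, under a non-lattice condition, we characterise the crowds for which it is strictly worse. Third, we show that reversing the divergence gives a greedy policy that is strictly better on exactly those crowds. Finally, we show that the loss is unbounded, and that with three classes it extends to the comparison with uniform allocation.

Section 2 defines the model and the policies. Sections 3 and 4 treat two and three classes, and Section 5 concludes. The proofs are in Appendix A.

## 2 Preliminaries

There are $M$ tasks with independent uniform classes $y_i\in\{\pm1\}$, and a budget of $B=\lfloor RM\rfloor$ labels. Workers arrive one at a time and provide one label each. Worker $j$ is described by two distinct distributions $P_j^+,P_j^-$ on a finite label set, and answers task $i$ with an independent draw from $P_j^{y_i}$. These pairs are drawn i.i.d. from a distribution called the *crowd*, and each pair is revealed before its worker is assigned. With two labels, this is the two-coin Dawid-Skene model.

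A label $x$ carries the *step* $s_j(x)=\log(P_j^+(x)/P_j^-(x))$. The crowd is *bounded* if $|s_j|\le W$ almost surely for some constant $W$. It is *non-arithmetic* if the step of a random worker and label is not confined to any set $\lambda\mathbb Z$. For $y=\pm$, define

$$D_j^y=\mathrm{KL}(P_j^y\|P_j^{-y}),\qquad d^y=\mathbb E\{D_j^y\},\qquad n_j^y=D_j^y/d^y,\qquad g_j=n_j^+-n_j^-.$$

Thus $D_j^y$ is the expected progress that worker $j$ makes on a task of class $y$, and $\mathbb E\{g_j\}=0$. We call the crowd *specialised* if $g_j$ is not almost surely zero, that is, if $D_j^+/D_j^-$ varies between workers.

One-coin crowds are never specialised. On the other hand, suppose that sensitivity and specificity have a joint density with compact support in $(0,1)^2$. Then the crowd is bounded, non-arithmetic and specialised, since a non-constant analytic function has level sets of measure zero.

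### 2.1 Label Aggregation

Let $z_i^t$ be the sum of the steps on task $i$ after $t$ labels have been collected in total. Under any policy the classes are independent a posteriori, and $y_i=+1$ has posterior probability $\sigma(z_i^t)$, where $\sigma(z)=1/(1+e^{-z})$. We predict the most probable class, and write $\mathrm{err}(M,R)$ for the expected fraction of errors.

As in [Manino et al., 2018], the number of tasks tends to infinity first. The lower and upper exponents of a policy are

$$\liminf_{R\to\infty}\frac{-\log\limsup_{M}\mathrm{err}(M,R)}{R},\qquad \limsup_{R\to\infty}\frac{-\log\liminf_{M}\mathrm{err}(M,R)}{R}.$$

Every statement about an exponent $c$ applies to both.

### 2.2 Label Collection Policies

All ties are resolved in favour of the smallest task index.

**Uniform Allocation (`UNI`).** The tasks are served in turn. By Chernoff's [1952] theorem,

$$c_{uni}=\max_{0\le\lambda\le1}-\log\mathbb E\Big\{\sum_xP_j^+(x)^{1-\lambda}P_j^-(x)^{\lambda}\Big\}.\tag{1}$$

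**Uncertainty Sampling (`US`).** The worker receives the task with the smallest $|z_i^t|$.

**Information Gain Maximisation (`IG`).** The worker receives the task that maximises

$$I_j(z_i^t)=\mathbb E_x\{\mathrm{KL}(\text{next posterior}\,\|\,\text{current posterior})\}.$$

This is the mutual information between the class and the next label.

**Lautum Gain Maximisation (`LG`).** We also consider the policy that maximises

$$L_j(z_i^t)=\mathbb E_x\{\mathrm{KL}(\text{current posterior}\,\|\,\text{next posterior})\}.$$

This quantity is the lautum information of Palomar and Verdú [2008].

## 3 Data Collection with Two Classes

In Sections 3.1–3.4 the crowd is bounded. Constants, including those in $O(\cdot)$, may depend on the crowd but not on $M$ or $R$, and $C$ may change between occurrences. We write "w.h.p." for probability tending to one as $M\to\infty$ with $R$ fixed.

### 3.1 Modelling the Drift

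We begin with the scores of the two greedy policies. Set $\operatorname{sgn}0=+$.

**Lemma 1.** *Uniformly in the worker $j$ and in $z$, with $y=\operatorname{sgn}z$,*

$$\log I_j(z)=-|z|+\log D_j^{-y}+O(e^{-|z|}),$$
$$\log L_j(z)=-|z|+\log D_j^{y}+O(e^{-|z|}).$$

*Moreover, $\log(D_j^+/D_j^-)=O(1)$. For each sign, both scores decrease strictly in $|z|$ once $|z|$ exceeds a constant.*

Hence `IG` values a worker by what they would achieve if the current prediction were wrong. For example, a worker with sensitivity $0.99$ and specificity $0.5$ has $D^+\approx0.64$ and $D^-\approx1.61$. Given two equally and highly confident tasks of opposite signs, `IG` sends this worker to the positive one, where progress is 2.5 times slower.

To measure the cumulative effect, let $m_t=\min_i|z_i^t|$. Call a policy *balanced* if it always selects a task with $|z_i^t|\le m_t+G$, for a constant $G$. `US` is balanced, and so are `IG` and `LG` by Lemma 1.

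Let $\mathcal F_t$ be the history before the next worker $j$ arrives, and let $z$ be the log-odds of the task that this worker receives. Given weights $a^\pm>0$ with mean $\bar a$, define the *drift*

$$e_t=\mathbb E\{a^+\sigma(z)D_j^++a^-\sigma(-z)D_j^-\mid\mathcal F_t\}.$$

The next lemma converts drift into accuracy. It is a Wald-type argument in the spirit of [Massoulié and Xu, 2016; Manino et al., 2018].

**Lemma 2.** *(a) If $\mathbb E\sum_{t<B}e_t\le AM$, then $\mathrm{err}\ge\frac14\exp(-1-A/\bar a)$.*

*(b) Suppose that the policy is balanced and $\sum_{t<B}e_t\ge AM$ w.h.p. Put $b=A/\bar a-G-W-1$. Then w.h.p. $m_t\ge b$ for some $t\le B$, and $\limsup_M\mathrm{err}\le e^{-b}$.*

*(c) A balanced policy satisfies $\sum_{t<B}e^{-m_t/2}\le CM$, both in expectation and w.h.p.*

Unless stated otherwise, we take $a^\pm=1/d^\pm$.

### 3.2 Performance of the US Policy

The choice made by `US` does not depend on the worker, so $e_t=1$. This extends the one-coin exponent of Manino et al. [2018] and gives our benchmark.

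**Theorem 1.** *The exponent of `US` is*

$$c_{us}=\frac{2d^+d^-}{d^++d^-},$$

*and $\limsup_M\mathrm{err}\le C\exp(-c_{us}R)$.*

### 3.3 Performance of the IG Policy

Define the *height* of a task as $|z|-\log d^{-\operatorname{sgn}z}$ under `IG`, and as $|z|-\log d^{\operatorname{sgn}z}$ under `LG`. The *reference task* is the task of least height, which is determined before the worker arrives. A *crossing* occurs when the selected task and the reference task have opposite signs. Let

$$\ell_t=\mathbb E\{|g_j|\,\mathbf 1(\text{crossing})\mid\mathcal F_t\}\ge0.$$

**Lemma 3.** *Under `IG`, $e_t=1-\ell_t+O(e^{-m_t})$. Under `LG`, $e_t=1+\ell_t+O(e^{-m_t})$.*

So, up to a summable error, `IG` loses drift whenever the worker's skills change its choice.

**Theorem 2.** *For every $M$ and $R$, the `IG` policy satisfies $\mathrm{err}\ge C^{-1}\exp(-c_{us}R)$. Moreover,*

$$c_{uni}<\mathbb E\{\min(D_j^+,D_j^-)\}\le c_{ig}\le c_{us}.$$

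For a strict loss, crossings must continue throughout the collection process. This needs proof, since the policy controls the heights and might keep the two signs out of step.

**Lemma 4.** *If the crowd is non-arithmetic and specialised, there is $\kappa>0$ such that, under both `IG` and `LG`, w.h.p. $\sum_{t<B}\ell_t\ge\kappa B-CM$.*

**Theorem 3.** *Let the crowd be non-arithmetic. Then $c_{ig}<c_{us}$ if it is specialised, and $c_{ig}=c_{us}$ otherwise.*

### 3.4 Performance of the LG Policy

Under `LG`, crossings increase the drift.

**Theorem 4.** *The `LG` policy satisfies $\limsup_M\mathrm{err}\le C\exp(-c_{us}R)$. For a non-arithmetic crowd, $c_{lg}>c_{us}$ if the crowd is specialised, and $c_{lg}=c_{us}$ otherwise.*

### 3.5 Policy Comparison

Every bounded, non-arithmetic, specialised crowd therefore ranks the policies in the same order:

$$c_{uni}<c_{ig}<c_{us}<c_{lg}.$$

If conclusive labels are allowed, so that the crowd is no longer bounded, the gap between `IG` and `US` can be infinite.

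**Theorem 5.** *Let a worker's sensitivity and specificity be $(1,\frac12)$ or $(\frac12,1)$ with equal probability. As $M\to\infty$, the error of `US` tends to zero for every $R>4$. In contrast, for every integer $k\ge2$, the error of `IG` at $R=k/2+1-2^{-k}$ tends to $2^{-k-1}$. Hence $c_{us}=\infty$ and $c_{ig}=2\log2$.*

## 4 Data Collection with Three Classes

By Theorem 2, `IG` still improves on `UNI` for binary tasks. This guarantee fails with one more class. Let the classes be uniform on $\{-1,0,+1\}$, and define `UNI`, `IG` and the error as before.

Fix $0<\gamma\le1/50$ and $0<\eta\le\gamma^2$. There are two equally likely worker types, both answering in $\{+,-\}$:

| True class | $-1$ | $0$ | $+1$ |
|---|---|---|---|
| Type 1 answers $-$ with probability | $1/2$ | $\gamma$ | $\eta$ |
| Type 2 answers $+$ with probability | $\eta$ | $\gamma$ | $1/2$ |

Splitting one answer in two with a fair coin gives strictly positive $3\times3$ confusion matrices and changes no posterior.

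**Theorem 6.** *For every $\gamma\in(0,1/50]$ and every sufficiently small $\eta>0$, this crowd satisfies*

$$c_{uni}\ge\log(10/9)\qquad\text{and}\qquad c_{ig}\le52\gamma.$$

*In particular, $c_{ig}/c_{uni}$ can be arbitrarily small.*

A type 1 worker makes almost no progress on a task of class $+1$. However, a rare negative answer would overturn the prediction, and `IG` rewards this possibility. Type 2 workers are drawn to class $-1$ for the same reason. `UNI` avoids the problem because it gives every task both types.

## 5 Conclusions

The equivalence between information gain and uncertainty sampling is the equality case of a general inequality. On binary tasks with a bounded crowd, information gain never turns its knowledge of the workers into a better exponent, and generically obtains a worse one. Reversing the divergence turns this loss into a gain.

Our results concern known confusion matrices, and the exponents describe the limit of many tasks. We have not computed $c_{ig}$ for a general crowd, and we do not claim that `LG` is optimal among all policies. Whether `LG` is at least as good as `US` for more than two classes remains open.

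## A Proofs

Random $o(M)$ terms are meant in probability. We repeatedly use the fact that a martingale with bounded increments moves by $o(M)$ in $B$ steps.

*Proof of Lemma 1.* Put $\varepsilon=\sigma(-|z|)\le1/2$, $P=P_j^y$, $Q=P_j^{-y}$ and $P_u=(1-u)P+uQ$. Regard $I$ and $L$ as functions of $\varepsilon$, and let

$$f(u)=\sum_x\frac{(P(x)-Q(x))^2}{P_u(x)}.$$

Any two values of $f$ on $[0,1]$ differ by a factor of at most $e^W$. Direct differentiation gives

$$I''=-f,\qquad I(0)=I(1)=0,\qquad I'(0)=D_j^{-y},\qquad I'(1)=-D_j^y.$$

Write $\asymp$ for equality up to factors that depend only on $W$. It follows that $D_j^\pm\asymp f(0)$, that $I(\varepsilon)\asymp\varepsilon f(0)$, and that $I'(\varepsilon)=D_j^{-y}(1+O(\varepsilon))$.

Next, $L=(1-\varepsilon)\mathrm{KL}(P_\varepsilon\|P)+\varepsilon\,\mathrm{KL}(P_\varepsilon\|Q)$. Expanding the logarithms gives

$$I+L=\varepsilon(1-\varepsilon)(D_j^++D_j^-),$$

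so $L'(\varepsilon)=D_j^y(1+O(\varepsilon))$. We also have

$$L\ge\varepsilon\,\mathrm{KL}(P_\varepsilon\|Q)=\varepsilon\int_\varepsilon^1(u-\varepsilon)f(u)\,du,$$

so $L\asymp\varepsilon f(0)$.

Since $\log\varepsilon=-|z|+O(e^{-|z|})$, the derivative estimates prove both expansions, and monotonicity, for large $|z|$. The two-sided estimates extend the expansions to all $z$. □

*Proof of Lemma 2.* Let $\psi(z)=z\,(a^+\sigma(z)-a^-\sigma(-z))$ and

$$\Psi_t=\sum_i\psi(z_i^t)=\mathbb E\Big\{\sum_ia^{y_i}y_iz_i^t\,\Big|\,\mathcal F_t\Big\}.$$

Given $y_i$, a label from worker $j$ increases $y_iz_i$ by $D_j^{y_i}$ on average. Hence $\Psi_t-\sum_{r<t}e_r$ is a martingale. Its increments are bounded because $\psi$ is Lipschitz.

(a) Choose a task uniformly at random, with class $Y$ and final log-odds $Z$. Put $u^y=\mathbb E\{yZ\mid Y=y\}$. Then

$$\tfrac12(a^+u^++a^-u^-)=\mathbb E\{\Psi_B\}/M\le A.$$

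Thus one of $u^\pm$, say $u^+$, is at most $A/\bar a$. Since $\mathbb E\{e^{-Z}\mid Y=+\}=1$, we have $\mathbb E\{\max(Z,0)\mid Y=+\}\le u^++1$. By Jensen's inequality,

$$\mathrm{err}\ge\mathbb E\{\sigma(Z)\sigma(-Z)\}=\tfrac12\mathbb E\{\sigma(-Z)\mid Y=+\}\ge\tfrac14\mathbb E\{e^{-\max(Z,0)}\mid Y=+\}\ge\tfrac14e^{-1-u^+}.$$

(b) We may assume $b>0$. If $m_t<b$ for all $t<B$, then every $|z_i^B|$ is at most $b+G+W=A/\bar a-1$. The martingale $\sum_i\sigma(z_i^t)$ ends at $M/2+o(M)$. On this event, therefore,

$$\Psi_B\le(A/\bar a-1)\sum_i\big(a^+\sigma(z_i^B)+a^-\sigma(-z_i^B)\big)=(A-\bar a)M+o(M).$$

However, w.h.p. $\Psi_B\ge AM-o(M)$, so the event has vanishing probability. The posterior error $M^{-1}\sum_i\sigma(-|z_i^t|)$ is a supermartingale. Stopping it when $m_t$ first reaches $b$, or at $B$, gives $\mathrm{err}\le e^{-b}+o(1)$.

(c) Let $V_t=\sum_i\sqrt{\sigma(z_i^t)\sigma(-z_i^t)}$, so that $V_0=M/2$. A label from worker $j$ multiplies the selected term, in expectation, by $\rho_j=\sum_x\sqrt{P_j^+(x)P_j^-(x)}<1$. Hence

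$$\mathbb E\{V_{t+1}-V_t\mid\mathcal F_t\}\le-\tfrac12\mathbb E\{1-\rho_j\}\,e^{-(m_t+G)/2}.$$

Both claims follow by summation, since $V_t$ is non-negative and has bounded increments. □

*Proof of Theorem 1.* Apply Lemma 2(a) and (b) with $e_t=1$ and $1/\bar a=2d^+d^-/(d^++d^-)$. □

*Proof of Lemma 3.* The variables $n_j^\pm$ are bounded. If $y'$ is the sign of the selected task, it follows that

$$e_t=\mathbb E\{n_j^{y'}\mid\mathcal F_t\}+O(e^{-m_t}).$$

The sign $y$ of the reference task is $\mathcal F_t$-measurable, so $\mathbb E\{n_j^y\mid\mathcal F_t\}=1$.

Consider a task of sign $-y$ whose height exceeds the reference height by $\Delta\ge0$. By Lemma 1, its log-score minus that of the reference task is

$$-\Delta\pm\log(n_j^y/n_j^{-y})+O(e^{-m_t}),\tag{2}$$

with the plus sign for `IG` and the minus sign for `LG`.

A crossing requires (2) to be non-negative. Under `IG` this forces $n_j^{-y}\le n_j^y+O(e^{-m_t})$, and so $n_j^{y'}=n_j^y-|g_j|+O(e^{-m_t})$. Under `LG` it gives $n_j^{y'}=n_j^y+|g_j|+O(e^{-m_t})$ in the same way. Without a crossing, $n_j^{y'}=n_j^y$. Taking expectations proves the lemma. □

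*Proof of Theorem 2.* Lemmas 3 and 2(c) give $\mathbb E\sum_{t<B}e_t\le(R+C)M$. Lemma 2(a) then yields the error bound, and hence $c_{ig}\le c_{us}$.

Now put $d_0=\mathbb E\{\min(D_j^+,D_j^-)\}$ and use the weights $a^\pm=1$. Every policy has $e_t\ge d_0$, so Lemma 2(b) gives $c_{ig}\ge d_0$.

Finally, by Jensen's inequality, the sum in (1) is at least $\exp(-\min\{\lambda D_j^+,(1-\lambda)D_j^-\})$. A second application of Jensen's inequality gives

$$c_{uni}\le\mathbb E\Big\{\frac{D_j^+D_j^-}{D_j^++D_j^-}\Big\}<d_0.\qquad\square$$

*Proof of Lemma 4.* We use the overshoot theorem of renewal theory [Siegmund, 1985, Chapter VIII]. Consider a random walk with i.i.d. non-arithmetic steps of finite positive mean. Its overshoot above a level converges in distribution as the level tends to infinity. The limit has density $\mathbb P(S>x)/\mathbb E\{S\}$ for $x\ge0$, where $S$ is the first strict ascending ladder height. In particular, this density is positive near zero.

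Let $r_j=\log(n_j^+/n_j^-)$. Since $g_j$ has mean zero and is not almost surely zero, $r_j$ takes both signs. Fix $\delta>0$ so small that both $r_j>3\delta$ and $r_j<-3\delta$ have positive probability. We also require that, for each class $y$, the walk with steps $ys_j(x)$, $x\sim P_j^y$, has a positive limiting overshoot density on $[0,2\delta]$.

Call a time *contested* if some task with sign opposite to the reference task has height within $2\delta$ of it. Call it *deviant* if the selected task is not the reference task. Call it *marked* if either holds. We show that marked times are frequent, and then that they contribute to $\ell_t$.

*Step 1: marked times in one window.* Let $\tau(u)$ be the first time at which all heights are at least $u$. By Lemma 2(b) with $a^\pm=1$,

$$\tau(u)\le B\quad\text{w.h.p., whenever } u\le d_0R-C.\tag{3}$$

The policy is balanced, so for large $u$ all heights at time $\tau(u)$ lie in $[u,u+G']$, for a constant $G'$.

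We claim that there are constants $H,u_0,\beta>0$ with the following property. If $u\ge u_0$ and $u+H+\delta$ is in the range of (3), then w.h.p. the window $[\tau(u),\tau(u+H+\delta))$ contains at least $\beta M$ marked times.

Take $u_0$ large enough that every posterior error at time $\tau(u)$ is at most $1/8$. The classes are independent a posteriori, and each class contains $M/2+o(M)$ tasks. Hence w.h.p. each class contains at least $M/4$ tasks whose current sign is correct. Condition on the true classes and on the history at $\tau(u)$.

We generate the rest of the process from stacks, a standard coupling in bandit problems. Give each task $i$ an independent stack of i.i.d. worker-label pairs, with labels drawn under $y_i$. At each time, take the arriving worker from the next pair in the stack of the reference task. If that task is selected, use the accompanying label. Otherwise, discard the label and draw a fresh one for the selected task. This gives the correct law, because the reference task is determined by the past.

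The *ideal walk* of a task starts at its log-odds at time $\tau(u)$ and applies all the steps in its stack. These walks are independent. Put $v=u+H$, where $H>G'$. Call a correctly signed task *near* if its ideal walk keeps its sign until it first reaches height at least $v$, and then lands in $[v,v+\delta)$. Call it *far* if the same holds with a landing in $[v+\delta,v+2\delta)$.

By the overshoot theorem, for large $H$ both landing probabilities are bounded below, uniformly over starting heights in $[u,u+G']$. The probability of ever changing sign is at most $\exp(-|z_i^{\tau(u)}|)$, because $e^{-y_iz_i}$ is a martingale along the ideal walk. We can thus fix $H$ and $\beta$, and then enlarge $u_0$, so that being near and being far each have probability at least $16\beta$. By independence, w.h.p. each class has at least $3\beta M$ near tasks and $3\beta M$ far tasks.

Suppose that the window has fewer than $\beta M$ deviant times, since otherwise the claim holds. Exclude every task that is the reference task or the selected task at one of these times. Fewer than $2\beta M$ tasks are excluded, so more than $\beta M$ near tasks and $\beta M$ far tasks of each sign remain.

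A remaining task is labelled exactly when it is the reference task, and so it follows its ideal walk. Before $\tau(v)$ the reference height is below $v$. Each remaining near or far task is therefore at its landing point at time $\tau(v)$.

During $[\tau(v),\tau(v+\delta))$ the reference height is below $v+\delta$, so the remaining far tasks do not move. Each remaining near task must become the reference task in this interval. The first time it does so, its height is at least $v$, while a far task of the opposite sign has height below $v+2\delta$. This produces more than $\beta M$ distinct contested times, and proves the claim.

Apply the claim at $u=u_0+k(H+\delta)$ for all $k\ge0$ permitted by (3). For fixed $R$ these are finitely many disjoint windows. With $\xi=\beta d_0/(2(H+\delta))$, we obtain w.h.p.

$$\#\{t<B: t\text{ is marked}\}\ge2\xi B-CM.\tag{4}$$

*Step 2: the contribution of marked times.* Choose $m^*$ so that, whenever $m_t\ge m^*$, the monotonicity in Lemma 1 applies and the error term in (2) is less than $\delta$ in absolute value. The reference task then wins among tasks of its own sign, so deviations are the same as crossings.

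At a contested time, (2) shows that every worker in one of the sets $\{r_j>3\delta\}$ and $\{r_j<-3\delta\}$ crosses. Hence $\ell_t\ge\ell^*$ for a constant $\ell^*>0$.

At an uncontested time, a crossing requires $|r_j|\ge\delta$, and in particular $g_j\ne0$. Choose $\theta\in(0,\ell^*]$ with $\mathbb P(0<|g_j|<\theta)\le\xi$. In both cases,

$$\ell_t\ge\theta\,\big(\mathbb P(t\text{ is marked}\mid\mathcal F_t)-\xi\big)\qquad\text{whenever }m_t\ge m^*.\tag{5}$$

The conditional probabilities in (5), summed over all $t<B$, differ from the count in (4) by $o(M)$. By Lemma 2(c), w.h.p. at most $CM$ times have $m_t<m^*$. Summing (5) proves the lemma with $\kappa=\theta\xi$. □

*Proof of Theorem 3.* Suppose that the crowd is specialised. Since $\ell_t\ge0$, the bound of Lemma 4 also holds in expectation for large $M$, with a larger $C$. Lemmas 3 and 2(c) then give

$$\mathbb E\sum_{t<B}e_t\le((1-\kappa)R+C)M.$$

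Lemma 2(a) yields $c_{ig}\le(1-\kappa)c_{us}$.

If the crowd is not specialised, then $n_j^+=n_j^-$ almost surely, so $e_t=1$ under every policy. By Lemma 2, every balanced policy has exponent $c_{us}$. □

*Proof of Theorem 4.* Lemmas 3 and 2(c) give $\sum_{t<B}e_t\ge(R-C)M$ w.h.p., and Lemma 2(b) gives the error bound. For a non-arithmetic specialised crowd, Lemma 4 replaces $R$ by $(1+\kappa)R$. Hence $c_{lg}\ge(1+\kappa)c_{us}$. The unspecialised case was covered in the previous proof. □

*Proof of Theorem 5.* Call a task *solved* once its posterior is degenerate. `US` selects an unsolved task whenever there is one. Whatever its class, the next label solves it with probability $1/4$. All tasks are therefore solved after $4M+o(M)$ labels.

For `IG`, say that an unsolved task is in state $k\in\mathbb Z$ if its posterior odds are $2^k$. Call the workers with sensitivity one type 1, and the others type 2. A type 1 label either solves the task or moves it to state $k+1$. Its information gain in bits is $J(k)=\phi(\varepsilon_k)$, where

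$$\varepsilon_k=\frac1{1+2^k},\qquad\phi(\varepsilon)=h_2(\varepsilon/2)-\varepsilon,$$

and $h_2$ is the binary entropy. The gain of a type 2 label is $J(-k)$. To three decimal places:

| $k$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|---|---|
| $J(k)$ | .171 | .252 | .311 | .317 | .269 | .198 | .133 |

By concavity of $\phi$, both $J(k)$ and $J(-k)$ decrease strictly for $k\ge1$. We also have

$$J(k+1)>J(-k)\qquad\text{for all }k\ge1.\tag{6}$$

The table covers $k\le2$. For $k\ge3$, concavity together with $\phi(1/17)>2/17$ and $\phi'(1)=-1$ gives

$$J(k+1)>2\varepsilon_{k+1}>\varepsilon_k\ge\phi(1-\varepsilon_k)=J(-k).$$

Consider the following auxiliary policy. A type 1 worker takes a task in state 1 if possible, otherwise an unlabelled task, and otherwise a task in the lowest positive state. Type 2 workers act symmetrically. Each task is then labelled by one type only. By the table and (6), this policy agrees with `IG` while unlabelled tasks remain. It continues to agree as long as both signs are present and their smallest values of $|k|$ differ by at most one.

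Under the auxiliary policy, the expected number of labels that a task needs to be solved or reach $|k|$ is

$$R_k=\sum_{l=0}^{k-1}\tfrac12(1+2^{-l})=k/2+1-2^{-k}.$$

Unlabelled tasks have i.i.d. classes, independent of the past. By the law of large numbers, each type therefore claims $M/2+o(M)$ tasks. For each fixed $k\ge2$, each side clears all states of absolute value below $k$ at time $R_kM+o(M)$, with a positive fraction of its tasks unsolved. Since $R_k$ is strictly increasing, w.h.p. the two sides stay within one state of each other up to any fixed $R$. Thus w.h.p. `IG` coincides with the auxiliary policy.

At $R=R_k$, all but $o(M)$ tasks are solved or in state $\pm k$. The limiting error is $\frac12(1+2^{-k})\varepsilon_k=2^{-k-1}$. The exponent follows because the error is non-increasing in the budget. □

*Proof of Theorem 6.* For every pair of classes, at least one worker type has Bhattacharyya coefficient at most $\sqrt{\gamma/2}+\sqrt{(1-\gamma)/2}\le0.8$. The average over the crowd is thus at most $0.9$. The union bound gives $\mathrm{err}\le2(0.9)^{\lfloor R\rfloor}$ under `UNI`.

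We turn to `IG`. Let $q_i$ be the posterior of task $i$. Every worker and label satisfy $P^{+1}(x)P^{-1}(x)\le P^0(x)^2$. Therefore, at all times,

$$q_i(+1)\,q_i(-1)\le q_i(0)^2.\tag{7}$$

Call a task *outer* if $y_i=\pm1$, and for such a task put $v_i=\log(q_i(y_i)/q_i(0))$. A label is *slow* if it comes from type 1 on class $+1$, or from type 2 on class $-1$. Other labels on outer tasks are *fast*. A slow label raises $v_i$ by at most $2\gamma$, and any label raises it by at most $w=\log(1/(2\gamma))$.

Put $b=w+4$ and $H=2(w+b)$. Take $\eta$ so small that

$$\Lambda:=\mathrm{KL}(\mathrm{Bern}(\gamma)\,\|\,\mathrm{Bern}(\eta))>40e^H.$$

*Step 1: steady tasks.* Call an outer task *steady* if $v_i\ge-\log4$ at all times. Given $y_i$, the process $e^{-v_i}$ is a martingale of mean one, so the task is unsteady with probability at most $1/4$. The expected number of unsteady outer tasks is thus at most $M/6$. By Markov's inequality, with probability at least $1/3$ there are at most $M/4$ of them.

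Each class contains $M/3+o(M)$ tasks. For large $M$, with probability at least $1/4$, both outer classes therefore contain at least $M/13$ steady tasks. We work on this event.

*Step 2: bounds on the gain.* Mutual information is at most $\sum_yq_i(y)\mathrm{KL}(P^y\|P^{y_i})$. We have $q_i(0)\le e^{-v_i}$ and, by (7), $q_i(-y_i)\le e^{-2v_i}$. For a fast label $P^{y_i}$ is uniform, so each divergence is at most $\log2$. Hence, for all sufficiently large $v_i$,

$$\text{fast gain}\le2e^{-v_i},\qquad\text{gain of either type}\le2\Lambda e^{-v_i}.\tag{8}$$

For a lower bound, the chain rule shows that the gain is at least $q_i(y_i)+q_i(0)$ times the gain in the problem restricted to these two classes. For a steady task, this factor is at least $5/21$ by (7).

The restricted gain of a slow label is concave in $\varepsilon=\sigma(-v_i)$, positive on $(0,1)$, and has slope $\Lambda$ at zero. If the task is steady and $v_i\le X$, then $\varepsilon\in[e^{-X}/2,\,4/5]$. For all sufficiently large $X$, the minimum over this interval is at least $\Lambda e^{-X}/4$. Thus

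$$\text{slow gain}\ge\Lambda e^{-X}/20\qquad\text{on every steady task with }v_i\le X.\tag{9}$$

*Step 3: the speed of the leading task.* Let $T(X)$ be the first time at which some outer task has $v_i\ge X$. Consider $X\ge X_0$, where $X_0$ is large and independent of $M$ and $R$, and suppose that $T(X)$ is finite.

Before $T(X)$, (9) offers every worker a gain of at least $\Lambda e^{-X}/20>2e^{H-X}$. By (8), fast labels therefore go only to tasks with $v_i<X-H$, and leave them below $X-H+w$. At time $T(X-H)$, all outer tasks are also below $X-H+w$.

Now consider the label that first takes a task to $X$. That task had $v_i\ge X-w$, so its gain was at most

$$2\Lambda e^{w-X}<\Lambda e^{b-X}/20.$$

Since `IG` selected it, (9) applied at level $X-b$ shows that every steady task on which this worker is slow already had $v_i>X-b$.

Between $T(X-H)$ and $T(X)$, at least $M/13$ tasks have therefore climbed from below $X-H+w$ to above $X-b$ using only slow labels. Each needed at least $(H-w-b)/(2\gamma)=H/(4\gamma)$ labels. Consequently,

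$$T(X)-T(X-H)\ge\frac{MH}{52\gamma}.$$

Iterating, at time $B$ every outer task has $v_i\le X^*:=X_0+H+52\gamma R$. By (7), a steady task has $q_i(y_i)\ge1/21$. Its posterior error is thus at least $\min\{q_i(y_i),q_i(0)\}\ge e^{-X^*}/21$. For large $M$ we conclude that

$$\mathrm{err}\ge\frac14\cdot\frac1{13}\cdot\frac{e^{-X^*}}{21},$$

which gives $c_{ig}\le52\gamma$. □
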